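# Mode Connecting Without Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator with Gaussian input cannot reproduce data on manifolds that lie a positive distance apart. Armandpour, Sadeghian, Li and Zhou turned this observation into a lower bound on the total variation error. Their bound never exceeds 1/2, and it vanishes when every manifold touches another. We prove a bound that needs no separation. It compares the dimension of the manifolds with a Gaussian width of the data, and in relative entropy it is the best possible function of these two quantities. For a model of sparse vectors, whose support is connected, it gives the exact exponential rate at which the total variation error tends to one. For data with independent coordinates, we determine the least attainable relative entropy exactly. Both results follow from one inequality for the Jacobian of a Lipschitz map on Gaussian space.

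## 1. Introduction

A generative adversarial network (GAN) draws samples by applying a Lipschitz map to a Gaussian vector. If the data lie on several separated manifolds, the generator must either neglect some of them or spend mass on the space between them. Armandpour et al. [1] call the second failure *mode connecting*, and their Theorem 1 bounds the resulting error from below.

That theorem, like later bounds of its kind, locates the error in a gap or a low-density valley of the data. Many data models have no such gap. Sparse vectors, for example, lie on subspaces that all meet. We show that the obstruction persists for these models. Wherever a generator lands on an $m$-dimensional manifold, its Jacobian has rank at most $m$, and this limits how widely it can spread its samples.

Our contributions are the following.

- We bound the relative entropy and total variation errors for data on any countable union of manifolds, which may touch or cross (Theorem 1). The bound extends to mixtures of generators (Corollary 4).
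- We show that the entropy bound is optimal, and that the total variation bound has the exact exponent for sparse vectors (Proposition 5).
- We find the least relative entropy for every product distribution with finite variance. With identically distributed coordinates, either an exact fit is possible or the total variation error is exponentially close to one (Theorem 2).
- We prove the Jacobian inequality behind these results, which assumes nothing about the support of the data (Theorem 3).

## 2. Mode connecting problem

Write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$, $\varphi$ for its density in any dimension, and $\Phi$ for the normal distribution function. Throughout, $G:\mathbb R^n\to\mathbb R^d$ is $c$-Lipschitz, $n$ is arbitrary, and $p_{\rm model}=G_\#\gamma_n$. We use $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

Suppose manifold $\mathcal M_i$ has probability $\pi_i$ and lies at distance $d_i$ from the others. The lower bound of [1] is
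$$\delta=\max_i\big\{\pi_i^*-\Phi(\Phi^{-1}(\pi_i^*)-d_i/c)\big\},\qquad \pi_i^*=\min(\pi_i,1-\pi_i).$$

We replace the distances $d_i$ by a global quantity. For probability measures with finite second moment, let $\mathrm{MC}(f,\nu)$ be the supremum of $\mathbb E\langle V,Y\rangle$ over couplings of $V\sim f$ and $Y\sim\nu$. The *width* of $\nu$ is $w(\nu)=\mathrm{MC}(\gamma_d,\nu)$. It is nonnegative and translation invariant. We also put
$$\Lambda(x,m)=\sup_{0\le t<1}\{tx+m\log(1-t)\}=\begin{cases}x-m-m\log(x/m),&x>m,\\0,&x\le m,\end{cases}$$
where $\Lambda(x,0)=x$ for $x\ge0$.

**Theorem 1.** *Let $\mathcal M_1,\mathcal M_2,\dots\subset\mathbb R^d$ be $C^1$ manifolds of dimensions $m_i\in\{0,\dots,d\}$, or any Borel sets whose Hausdorff measures satisfy $\mathcal H^{m_i+1}(\mathcal M_i)=0$. They may intersect.*

*(a) Let $\nu$ be a probability measure on $\bigcup_i\mathcal M_i$ with finite second moment and mean dimension $m(\nu)=\int\min\{m_i:y\in\mathcal M_i\}\,d\nu(y)$. Then*
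$$\mathrm{KL}(\nu\,\|\,p_{\rm model})\ \ge\ \Lambda\big(w(\nu)/c,\ m(\nu)\big).$$

*(b) Suppose $p_{\rm data}$ is concentrated on $\bigcup_i\mathcal M_i$ and all $m_i\le m$. For $0<\beta<1$, let $w_\beta$ be the infimum of $w(\nu)$ over the probability measures $\nu$ as in (a) with $\beta\nu\le p_{\rm data}$. Then*
$$d_{TV}(p_{\rm data},p_{\rm model})\ \ge\ 1-\max\big\{\beta,\ e^{-\Lambda(w_\beta/c,\,m)}\big\}.$$

Thus an error is forced once the width exceeds $c$ times the dimension. The quantity $w_\beta$ is the least width of a $\beta$-fraction of the data. It accounts for mode collapse, since a generator may fit only the narrowest part.

The same method is exact for independent coordinates, including when the data have a smooth positive density. For a law $\rho$ on $\mathbb R$, define
$$\kappa_c(\rho)=\inf\{\mathrm{KL}(\rho\,\|\,g_\#\gamma_1):\ g:\mathbb R\to\mathbb R\ \text{is } c\text{-Lipschitz}\}.$$

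**Theorem 2.** *Let $p_{\rm data}=\rho_1\otimes\dots\otimes\rho_d$, where each $\rho_l$ has finite variance.*

*(a) Every $c$-Lipschitz generator satisfies*
$$\mathrm{KL}(p_{\rm data}\,\|\,p_{\rm model})\ \ge\ \sum_{l=1}^d\kappa_c(\rho_l).$$
*If $n\ge d$, a generator acting coordinate by coordinate attains equality.*

*(b) Suppose all $\rho_l$ equal a law $\rho$ that is not a $c$-Lipschitz image of $\gamma_1$. Then there is $b=b(\rho,c)>0$ such that $d_{TV}(p_{\rm data},p_{\rm model})\ge1-e^{-bd}$ for all $d$, $n$ and $G$.*

So neither extra latent dimensions nor interactions between coordinates reduce the relative entropy. The proof also expresses $\kappa_c$ as a one-dimensional convex program. The proofs are in the Appendix.

## 3. Related work

**Limits of Lipschitz generators.** Besides [1], the closest work is that of Salmona et al. [11]. They bound total variation and relative entropy through the mass of a shell around a set, and their explicit total variation bounds stay below 1/2. Tam et al. [15] weaken the Lipschitz assumption, and their multimodal bounds again use a valley. Tanielian et al. [16] and Issenhuth et al. [6] bound the precision for many separated modes of equal mass. None of these bounds uses the dimension of the manifolds.

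**Gaussian isoperimetry.** Milman and Neeman [9] found the Gaussian partitions of least perimeter. Lu et al. [7] extended the comparison to weighted manifolds of positive curvature. For scalar functions, isoperimetry gives $\int|\nabla u|\,d\gamma_n\ge w(u_\#\gamma_n)$; see Schrott [13]. Our auxiliary Lemma 7 concerns sets at positive distance. Its proof borrows from [9] the idea of moving all interfaces as a translation moves them in the model partition, and then summing the second variation over directions.

**Entropy and transport.** The functional $\mathcal F$ below is a Gaussian version of Santambrogio's functional [12] for the moment measures of Cordero-Erausquin and Klartag [3]. The test map in the proof of Theorem 2 was suggested by Fathi's link between moment maps and Stein kernels [5]. The coordinatewise coupling follows Marton [8] and Talagrand [14].

## 4. Method

We first state the inequality from which both theorems follow. We then explain the idea of its proof and relate it to mixtures of generators.

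### 4.1 A Jacobian inequality

For $\nu$ on $\mathbb R^r$ with finite second moment, define
$$\mathcal F(\nu)=\inf_f\ \sup_{V\sim f,\ Y\sim\nu}\mathbb E\log\frac{f(V)}{\varphi(V+Y)}=\inf_f\big\{\mathrm{KL}(f\|\gamma_r)+\mathrm{MC}(f,\nu)\big\}+\tfrac12\mathbb E|Y|^2 .$$
Here $f$ ranges over probability densities with $\mathrm{KL}(f\|\gamma_r)<\infty$. We will see that $\mathcal F\ge w$. For a matrix $A$ with singular values $s_l\le1$, put
$$\mathcal J(A)=-\sum_l\log(1-s_l)\in[0,\infty].$$

**Theorem 3.** *If $F:\mathbb R^n\to\mathbb R^r$ is 1-Lipschitz and $\mathrm{KL}(\mu\|\gamma_n)<\infty$, then*
$$\mathcal F(F_\#\mu)\ \le\ \mathrm{KL}(\mu\,\|\,\gamma_n)+\int\mathcal J(DF)\,d\mu .$$

Theorem 1 uses $F=tG/c$. Theorem 2 uses $G$ followed by a coordinatewise contraction built from the one-dimensional optimizer.

### 4.2 Creating gaps in the latent space

Although the data have no gaps, we can create gaps in the latent space at a known cost. Cut that space into small cubes aligned with the singular directions of $DF$. Shrink the $l$-th side of each cube by the factor $1-s_l$. Up to a small error, the resulting boxes are as far apart as the images of their centers under $F$. They therefore behave like the preimages of many separated point modes, for which we prove an entropy bound that does not depend on their number. The boxes keep a fraction $\prod_l(1-s_l)$ of the volume, and this produces the term $\mathcal J$.

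### 4.3 Connection to mixtures of generators

The remedy proposed in [1] is to use several generators. The next result limits how much this can help.

**Corollary 4.** *Let $p_{\rm model}$ be any mixture of $K$ generators, each $c$-Lipschitz. Then Theorem 1 holds with $w(\nu)$ replaced throughout by $w(\nu)-\sigma(\nu)\sqrt{2\log K}$, where $\sigma(\nu)^2=\operatorname{tr}\operatorname{Cov}(\nu)$.*

## 5. Examples

### 5.1 Separated modes

Theorem 1 also applies to $h\circ G$ for any 1-Lipschitz map $h$. In the setting of [1], take $h=\min(\operatorname{dist}(\cdot,\mathcal M_i),d_i)$. Then $\nu=h_\#p_{\rm data}$ has two atoms, so $m=0$ and $w=d_i\varphi(\Phi^{-1}(\pi_i^*))$.

Let $\tau=d_{TV}(p_{\rm data},p_{\rm model})$. The two atoms lose total mass at most $\tau$ under the model. If $\tau<\pi_i^*$, this gives $\mathrm{KL}(\nu\|h_\#p_{\rm model})\le-\pi_i^*\log(1-\tau/\pi_i^*)$. In all cases, therefore,
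$$\tau\ge\pi_i^*\big(1-e^{-w/(c\pi_i^*)}\big)\ge(1-1/e)\min(\pi_i^*,w/c).$$
The last minimum is at least the $i$-th term of $\delta$, so $2\tau\ge\delta$. This recovers the bound of [1] on the distance, which its proof normalizes as $2\tau$. We claim no gain for two modes, where isoperimetry is already sharp.

Next take $k$ modes at mutual distance at least $D$, and a generator that gives them equal mass. Send $\mathcal M_i$ to $D/\sqrt2$ times the $i$-th basis vector of $\mathbb R^k$, and extend this map by Kirszbraun's theorem. Theorem 1(a) bounds the total mass on the modes by
$$\exp\Big(-\frac{D}{\sqrt2\,c}\,\mathbb E\max_{i\le k}Z_i\Big)=\exp\Big(-(1+o(1))\frac Dc\sqrt{\log k}\Big),\qquad Z\sim\gamma_k .$$
The exponent is $\sqrt2$ times that of [16].

### 5.2 Sparse vectors

Let the $\mathcal M_i$ be coordinate subspaces of $\mathbb R^d$. They all meet, so $\delta=0$. Here a single ReLU layer shows that Theorem 1 is sharp. Write $I(u)=u-1-\log u$.

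**Proposition 5.** *(a) For all $x>m>0$, there are measures $\nu_d$ with $m(\nu_d)=m$ and $w(\nu_d)\ge cx$, and $c$-Lipschitz generators, such that $\mathrm{KL}(\nu_d\|p_{\rm model})\to\Lambda(x,m)$ as $d\to\infty$.*

*(b) Fix $s>1$ and put $u=s\log s/(s-1)$. Let a sample from $p_{\rm data}$ have $m$ nonzero entries at uniformly random positions, with independent exponential values of mean $sc/\sqrt{2\log d}$. Let $\alpha_{m,d}$ be the supremum of $1-d_{TV}(p_{\rm data},p_{\rm model})$ over all $n$ and $G$. Then*
$$e^{-m(I(u)+o(1))}\le\liminf_{d\to\infty}\alpha_{m,d}\le\limsup_{d\to\infty}\alpha_{m,d}\le e^{-mI(u)},$$
*where $o(1)\to0$ as $m\to\infty$. The same holds for mixtures of $d^{o(1)}$ generators.*

### 5.3 Toy dataset

The 2D-grid benchmark used in [1], an equal mixture of 25 isotropic Gaussians on a square lattice, is a product $\rho\otimes\rho$. By Theorem 2, the least relative entropy for $n\ge2$ is exactly $2\kappa_c(\rho)$. If this is positive, every $c$-Lipschitz generator has total variation error at least $1-e^{-bd}$ on the $d$-dimensional grid.

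## 6. Conclusion

A Lipschitz generator is forced to make errors whenever the data are too wide for their dimension, whether or not their support is connected. We found the optimal relative entropy bound in terms of width and dimension, and the exact optimum for product data. Theorem 1 is not claimed to be tight for each individual distribution, and we have not determined the best rate $b$ in Theorem 2. It also remains open how to strengthen these bounds when the latent dimension is small.

## Appendix A. Proofs

Sections A.2 and A.3 use Theorem 3, which is proved independently of them in A.4. By scaling, we take $c=1$.

### A.1 Properties of $\mathcal F$

Talagrand's inequality [14] states that $W_2(f,\gamma_r)^2\le2\,\mathrm{KL}(f\|\gamma_r)$, where $W_2$ is the quadratic Wasserstein distance. Gluing couplings and applying Cauchy–Schwarz gives
$$|\mathrm{MC}(f,\nu)-w(\nu)|\le\big(2\,\mathrm{KL}(f\|\gamma_r)\,\mathbb E_\nu|Y|^2\big)^{1/2}.\tag{1}$$

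**Lemma 6.** *(i) $\mathcal F\ge w$.*

*(ii) $\mathcal F$ is continuous in $W_2$.*

*(iii) Let $Y\sim\nu$, and let $\nu_l$ be the conditional law of $Y_l$ given $Y_1,\dots,Y_{l-1}$. If $h(y)=(h_l(y_l))_l$ with each $h_l$ nondecreasing and Lipschitz, then $\mathcal F(h_\#\nu)\ge\sum_l\mathbb E\,\mathcal F((h_l)_\#\nu_l)$.*

*Proof.* (i) The right side of (1) is at most $\mathrm{KL}(f\|\gamma_r)+\frac12\mathbb E|Y|^2$.

(ii) When the second moment of $\nu$ is bounded, (1) lets us restrict the infimum to densities $f$ of bounded relative entropy. These have bounded second moments, so $\mathrm{MC}(f,\cdot)$ is uniformly Lipschitz in $W_2$.

(iii) Fix $f$. Generate $V\sim f$ and $Y\sim\nu$ coordinate by coordinate, applying their conditional quantile functions to the same independent uniform variables. Let $f_l$ be the conditional density of $V_l$. Then
$$\log\frac{f(V)}{\varphi(V+h(Y))}=\sum_l\log\frac{f_l(V_l)}{\varphi(V_l+h_l(Y_l))}.$$
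Given the first $l-1$ uniform variables, $V_l$ and $h_l(Y_l)$ are monotonically coupled, which maximizes their covariance. So the $l$-th term has conditional mean at least $\mathcal F((h_l)_\#\nu_l)$. ∎

### A.2 Proof of Theorem 1 and Corollary 4

We use two facts.

*Rank.* If $\mathcal H^{m+1}(M)=0$, then $\operatorname{rank}DG\le m$ almost everywhere on $G^{-1}(M)$. To see this, assume $m<\min(n,d)$ and restrict $G$ to an affine plane parallel to $m+1$ coordinate axes. By the area formula [4], the $(m+1)$-dimensional Jacobian of the restriction vanishes almost everywhere on the preimage of $M$. By Fubini's theorem, any $m+1$ columns of $DG$ are then dependent almost everywhere on $G^{-1}(M)$.

*Lifting.* If $\mathrm{KL}(\nu\|p_{\rm model})<\infty$, put $d\mu=\frac{d\nu}{dp_{\rm model}}(G)\,d\gamma_n$. Then $G_\#\mu=\nu$ and $\mathrm{KL}(\mu\|\gamma_n)=\mathrm{KL}(\nu\|p_{\rm model})$.

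**Part (a).** Assume the relative entropy is finite. Apply Theorem 3 to the lift $\mu$ and to $F=tG$, where $0\le t<1$. The rank bound gives $\int\mathcal J(DF)\,d\mu\le-m(\nu)\log(1-t)$. Lemma 6(i) gives $\mathcal F(F_\#\mu)\ge t\,w(\nu)$. Now take the supremum over $t$.

**Part (b).** The measure $p_{\rm data}\wedge p_{\rm model}$ has mass $\alpha=1-d_{TV}$. Suppose $\alpha>\beta$, and let $\nu$ be its normalization. Then $\beta\nu\le p_{\rm data}$ and $\alpha\nu\le p_{\rm model}$. Hence $\nu$ has finite second moment, and
$$\log(1/\alpha)\ge\mathrm{KL}(\nu\|p_{\rm model})\ge\Lambda(w_\beta,m).$$

**Mixtures.** Let $P_1,\dots,P_K$ be the components. Draw $Y\sim\nu$, and then draw an index $J$ from its posterior law given $Y$ under the mixture. Let $\omega_j=\mathbb P(J=j)$, and let $\nu^j$ be the law of $Y$ given $J=j$. The chain rule gives
$$\mathrm{KL}(\nu\|p_{\rm model})\ge\sum_j\omega_j\mathrm{KL}(\nu^j\|P_j).$$
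Center $Y$ and couple it optimally with a standard Gaussian $Z$. Given $J=j$, the law of $Z$ has density at most $1/\omega_j$ with respect to $\gamma_d$. By (1) and Cauchy–Schwarz,
$$w(\nu)\le\sum_j\omega_jw(\nu^j)+\sigma(\nu)\sqrt{2\log K}.$$
Apply part (a) to each $\nu^j$. Since $\Lambda$ is jointly convex and nondecreasing in $x$, this gives part (a) for the mixture. Part (b) follows as before. ∎

### A.3 Proof of Theorem 2

**Step 1: the one-dimensional problem.** Let $Q$ be the quantile function of $\rho$. Among functions $X$ on $(0,1)$ with $X-Q$ nondecreasing, minimize the relative entropy of the law of $X$ with respect to $\gamma_1$. When finite, this entropy equals
$$\int_0^1\big(-\log\varphi(X)-\log X'\big)\,du,$$
where $X'$ is the almost-everywhere derivative. It is finite for $X(u)=Q(u)+u$. A minimizer exists because sublevel sets of relative entropy are weakly compact, and weak convergence gives almost-everywhere convergence of quantile functions. Fix a minimizer $X$, and call the minimum $E(\rho)$.

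The map $X(u)\mapsto Q(u)$ extends to a 1-Lipschitz function $g$. By data processing,
$$\mathrm{KL}(\rho\|g_\#\gamma_1)\le E(\rho).\tag{2}$$

Adding constants to $X$ shows that $\int X=0$. So $A(u)=\int_u^1X$ is positive, bounded and concave on $(0,1)$, and $\log A$ is integrable. By Fubini's theorem,
$$\int XB\,du=\int A\,dB\qquad\text{for every nondecreasing }B\in L^2.\tag{3}$$
Consider the variations $X+sB$ with $s\downarrow0$ and $B$ nondecreasing and Lipschitz. They give $\int AB'\ge\int B'/X'$, so $AX'\ge1$ almost everywhere. With $W=X-Q$, the variation $X-sW$ gives
$$\int A\,dW\le\int W'/X'\le\int AW'.$$
Hence $dW$ has no singular part, and $AX'=1$ almost everywhere on $\{W'>0\}$. In particular, $X'=\max(Q',1/A)$.

**Step 2: a test map.** Put $H(u)=X(u)-\int_{1/2}^u dv/A(v)$. Then $dH$ is $(Q'-1/A)_+\,du$ plus the singular part of $dQ$. Thus $0\le dH\le dQ$, and $H=h\circ Q$ for a nondecreasing 1-Lipschitz function $h$.

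Choose a Borel set $N$ of Lebesgue measure zero that contains $Q(\{Q'=0\})$ and all points where $h$ is not differentiable. Let $\tau=h'$ off $N$ and $\tau=0$ on $N$. For almost every $u$ with $Q(u)\notin N$, we have $\tau(Q)=H'/Q'=1-1/(AX')$. Therefore
$$-\int\log(1-\tau)\,d\rho\le\int\log(AX')\,du.\tag{4}$$

Let $V$ be the quantile function of a density allowed in the definition of $\mathcal F$. We have the pointwise inequalities
$$\tfrac12(V+H)^2\ge X(V+H)-\tfrac12X^2,\qquad AV'-\log V'\ge1+\log A.$$
By (3), $\int XV\ge\int AV'$ and $\int XH=\int X^2-1$. Combining these gives
$$\int\big(-\log\varphi(V+H)-\log V'\big)\ge\int\big(-\log\varphi(X)+\log A\big)=E(\rho)+\int\log(AX').$$
Take the infimum over $V$ and use (4). The result is
$$\mathcal F(h_\#\rho)+\int\log(1-\tau)\,d\rho\ge E(\rho).\tag{5}$$

For $t<1$ and $R>0$, let $\tilde h(y)=t\,h(\max(-R,\min(y,R)))$ and $\tilde\tau=t\tau\mathbf 1_{(-R,R)}$. For any law $\zeta$ on $\mathbb R$, define
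$$\mathcal B(\zeta)=\mathcal F(\tilde h_\#\zeta)+\int\log(1-\tilde\tau)\,d\zeta .$$
By Lemma 6, $\mathcal B$ is bounded below and continuous in total variation. By (5) and Lemma 6(ii), $\liminf\mathcal B(\rho)\ge E(\rho)$ as $t\to1$ and $R\to\infty$.

**Step 3: all coordinates.** Carry out this construction for each $\rho_l$, and put $F=(\tilde h_l\circ G_l)_l$. By the rank fact with $m=0$, the gradient $\nabla G_l$ vanishes almost everywhere on $G_l^{-1}(N_l\cup\{\pm R\})$. Hence
$$DF=\operatorname{diag}(\tilde\tau_l(G_l))\,DG\quad\text{almost everywhere}.$$
Multiplication by a contraction does not increase singular values, so $\mathcal J(DF)\le-\sum_l\log(1-\tilde\tau_l(G_l))$. Lifting, Theorem 3 and Lemma 6(iii) now give, for every $\nu$,
$$\mathrm{KL}(\nu\|p_{\rm model})\ge\sum_l\mathbb E\,\mathcal B_l(\nu_l).\tag{6}$$

Take $\nu=p_{\rm data}$ and let $t\to1$, $R\to\infty$. This yields $\mathrm{KL}(p_{\rm data}\|p_{\rm model})\ge\sum_lE(\rho_l)$. The case $n=d=1$, together with (2), shows that $E(\rho)=\kappa_1(\rho)$ and that $g$ attains this value. The generator $(g_l(z_l))_l$ then attains the sum, which proves (a).

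In (b) we have $E(\rho)>0$, because the infimum is attained. Fix $t$ and $R$ with $\mathcal B(\rho)=2b_0>0$. By Pinsker's inequality and continuity, $\mathcal B(\zeta)\ge b_0$ whenever $\mathrm{KL}(\zeta\|\rho)$ is small. Since $\mathcal B$ is bounded below, there is $L>0$ such that
$$\mathcal B(\zeta)+L\,\mathrm{KL}(\zeta\|\rho)\ge b_0\qquad\text{for all }\zeta.$$
Suppose $\alpha=1-d_{TV}>0$, and let $\nu=(p_{\rm data}\wedge p_{\rm model})/\alpha$. By (6) and the chain rule,
$$(1+L)\log(1/\alpha)\ge\mathrm{KL}(\nu\|p_{\rm model})+L\,\mathrm{KL}(\nu\|p_{\rm data})\ge b_0d.\qquad∎$$

### A.4 Proof of Theorem 3

Say that disjoint Borel sets $U_1,\dots,U_k\subset\mathbb R^n$ are *separated by* points $a_1,\dots,a_k\in\mathbb R^r$ if $|x-y|\ge|a_i-a_j|$ for all $x\in U_i$ and $y\in U_j$.

**Lemma 7.** *Let the $U_i$ be separated by the $a_i$, and let $0<\theta<1$. Let $\psi_i:\mathbb R^r\to[0,1]$ be measurable with $\sum_i\psi_i=1$, and put $q_i(y)=\int\psi_i(v)\varphi(v+y)\,dv$. Then $q_i(\theta a_i)\ge\gamma_n(U_i)$ for some $i$.*

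*Proof.* Fix $n$ and $\theta$, and take a counterexample with $k$ minimal. Then $k\ge2$, and all its *margins* $\gamma_n(U_i)-q_i(\theta a_i)$ are positive. A common translation of the $a_i$ can be absorbed into $\psi$, so we normalize $a_1=0$. By integrating out or adding coordinates, we may take $r=k-1$. Write $d_{ij}=|a_i-a_j|$.

**Step 1: the distances do not degenerate.** We claim that for each $\epsilon>0$ there is $\ell>0$ such that every counterexample with $k$ labels and margins at least $\epsilon$ has $\ell\le d_{ij}\le1/\ell$ for $i\ne j$.

The upper bound holds because all the $U_i$ meet a fixed ball. If the lower bound failed, some sequence of such counterexamples would have points converging to a configuration with a coincidence. Merge labels with a common limit by uniting their sets and adding their $\psi_i$. Give each merged label its limit point, multiplied by a fixed factor slightly below one. Far along the sequence, the merged sets are separated by these points. Their margins remain positive, since each $q_i$ is 1-Lipschitz. This contradicts the minimality of $k$.

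**Step 2: a smoothed extremal problem.** For small $\eta>0$, choose a smooth $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[\eta,\infty)$, and has $0<\chi'\le2/\eta$ in between. A *state* consists of points $a$, functions $\psi$ as above, and 1-Lipschitz functions $f_{ij}=-f_{ji}$ on $\mathbb R^n$ for $i\ne j$. For a state, set
$$H_i=\prod_{j\ne i}\chi(f_{ij}-d_{ij}/2),\qquad p_i=\int H_i\,d\gamma_n,\qquad R_i=p_i-q_i(\theta a_i).$$
Let $\mathcal L=\sum_i\log R_i$, with $\mathcal L=-\infty$ unless all $R_i>0$.

The original counterexample supplies a state. For $i<j$, put $f_{ij}=d_{ij}/2-\operatorname{dist}(\cdot,U_i)$. Then shrink the points slightly, keeping these functions fixed and the margins positive. For all small $\eta$, we get $H_i=1$ on $U_i$. So $\sup\mathcal L\ge3-B$ for a constant $B$ independent of $\eta$.

From now on, $U_i$ denotes $\{H_i>0\}$. These sets are disjoint and separated by the points of the state. On $\{\mathcal L\ge-B\}$ every $R_i$ is at least $e^{-B}$, so Step 1 gives $\ell\le d_{ij}\le1/\ell$. Each $f_{ij}$ also has a zero in a fixed ball. This set of states is therefore compact, under locally uniform convergence of $f$ and weak-$*$ convergence of $\psi$, and $\mathcal L$ is continuous on it.

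Choose vectors $\xi_1,\dots,\xi_k$ that span $\mathbb R^{k-1}$ and sum to zero. Take $|\xi|^2=\sum_i|\xi_i|^2$ so small that $|\sum_i\langle\xi_i,a_i\rangle|\le1$ on $\{\mathcal L\ge-B\}$. Maximize
$$\mathcal L+\sum_i\langle\xi_i,a_i\rangle$$
on that set. A maximizer has $\mathcal L\ge1-B$, so the constraint is inactive. Translation invariance lets us vary $a_1$ as well. At the maximizer, put
$$\lambda_i=1/R_i\in[1,e^B],\qquad u_{ij}=(a_i-a_j)/d_{ij},\qquad b_i=-\lambda_i\nabla q_i(\theta a_i).$$
Regarding $H_i$ as a function of the variables $(f_{ij})_{j\ne i}$, also put
$$\sigma_{ij}=\lambda_i\frac{\partial H_i}{\partial f_{ij}}\ge0,\qquad\sigma_{ijl}=\lambda_i\frac{\partial^2H_i}{\partial f_{ij}\,\partial f_{il}},\qquad s_{ij}=\int\sigma_{ij}\,d\gamma_n,\qquad S=\sum_{i<j}s_{ij}d_{ij}.$$

**Step 3: first variations.**

*Varying $\psi$.* Convex combinations show that $\psi$ minimizes $\sum_i\lambda_iq_i(\theta a_i)$. So, almost everywhere, $\psi_i$ is the indicator of the polyhedron on which $\lambda_i\varphi(v+\theta a_i)$ is smallest. Replacing $\psi(v)$ by $\psi(e^{-s}v)$ changes $q_i(y)$ at rate $-\Delta q_i(y)-\langle y,\nabla q_i(y)\rangle$ at $s=0$. Hence
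$$\sum_i\lambda_i\Delta q_i(\theta a_i)=\theta\sum_i\langle a_i,b_i\rangle.\tag{7}$$

*Varying $f_{ij}$.* For every 1-Lipschitz $g$, convex combinations give
$$\int(\sigma_{ij}-\sigma_{ji})(g-f_{ij})\,d\gamma_n\le0.\tag{8}$$
Taking $g=f_{ij}\pm1$ shows that $s_{ij}=s_{ji}$. By Kantorovich–Rubinstein duality, there is a coupling of $\sigma_{ij}\gamma_n$ and $\sigma_{ji}\gamma_n$ on which $f_{ij}(x)-f_{ij}(y)=|x-y|$. Thus, for almost every $x$ with $\sigma_{ij}(x)>0$, we have $x\in U_i$ and there is $y\in U_j$ with
$$d_{ij}<|x-y|<d_{ij}+2\eta,\qquad\nabla f_{ij}(x)=\frac{x-y}{|x-y|}.\tag{9}$$

Let $P_s$ be the Ornstein–Uhlenbeck semigroup. Since $\nabla P_s=e^{-s}P_s\nabla$, the function $g=e^sP_sf_{ij}$ is 1-Lipschitz. Insert it in (8), divide by $s$, and let $s\downarrow0$. All the functions involved are Lipschitz, so
$$\int\langle\nabla(\sigma_{ij}-\sigma_{ji}),\nabla f_{ij}\rangle\,d\gamma_n\ge\int(\sigma_{ij}-\sigma_{ji})f_{ij}\,d\gamma_n\ge s_{ij}d_{ij}.$$
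Summing over $i<j$ and using the chain rule gives
$$\sum_i\sum_{j,l\ne i}\int\sigma_{ijl}\langle\nabla f_{ij},\nabla f_{il}\rangle\,d\gamma_n\ge S.\tag{10}$$

*Varying $a_i$.* Differentiation gives the first identity below. Pairing it with $a_i$ and summing gives the second:
$$\sum_{j\ne i}s_{ij}u_{ij}=\theta b_i+\xi_i,\qquad S=\sum_i\langle a_i,\theta b_i+\xi_i\rangle.\tag{11}$$
Since $|b_i|\le e^B$, the $s_{ij}$ are bounded uniformly in $\eta$.

We also need a lower bound on $S$. The Gaussian Poincaré inequality in $L^1$ [10] states that
$$\int|H_1-p_1|\,d\gamma_n\le\sqrt{\pi/2}\int|\nabla H_1|\,d\gamma_n.$$
The left side is at least $p_1\gamma_n(U_2)\ge e^{-2B}$, and $|\nabla H_1|\le\sum_j\sigma_{1j}$. Hence $S\ge S_0>0$, with $S_0$ independent of $\eta$ and $\xi$.

**Step 4: the angles do not degenerate.** Fix $\xi$, and let $\eta\to0$ along a sequence on which $a$, $\lambda$ and the $s_{ij}$ converge. The limit points are distinct, so the polyhedral indicators $\psi_i$ converge almost everywhere.

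Suppose a nonzero vector were orthogonal to all the limiting $a_i$. The limiting polyhedra would be invariant along it, so it would also be orthogonal to the limiting $b_i$. By (11) it would be orthogonal to every $\xi_i$, which is impossible.

The limit points are therefore affinely independent. So there is $\omega>0$ such that, far along the sequence, $|\langle u_{ij},u_{il}\rangle|\le1-3\omega^2$ for all distinct $i,j,l$. Constants in $O(\cdot)$ below may depend on $\omega$.

**Step 5: replacing the gradients by the $u_{ij}$.** We claim that
$$\sum_i\sum_{j,l\ne i}\int\sigma_{ijl}\langle u_{ij},u_{il}\rangle\,d\gamma_n\ge S-O(\eta).\tag{12}$$
Compare this with (10) term by term. If $\sigma_{ijj}\ne0$, then $\sigma_{ij}>0$, so $|\nabla f_{ij}|=1$ by (9). The terms with $j=l$ therefore agree.

Now let $j\ne l$, so that $0\le\sigma_{ijl}=O(\eta^{-2})$. Where $\sigma_{ijl}(x)>0$, property (9) supplies points $y\in U_j$ and $y'\in U_l$. Since $|y-y'|\ge d_{jl}$, the law of cosines gives
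$$\langle\nabla f_{ij},\nabla f_{il}\rangle\le\langle u_{ij},u_{il}\rangle+O(\eta).$$
Let $E$ be the set of such $x$ at which $\langle\nabla f_{ij},\nabla f_{il}\rangle>\langle u_{ij},u_{il}\rangle$. It suffices to show that $\gamma_n(E)=O(\eta^2)$. For small $\eta$, we have $|\langle\nabla f_{ij},\nabla f_{il}\rangle|\le1-2\omega^2$ on $E$. In particular, $E$ is empty if $n=1$.

Take $x,x'\in E$, and let $y$ be the point attached to $x$ by (9). Then $|x'-y|\ge d_{ij}\ge|x-y|-2\eta$. Squaring gives
$$\langle x'-x,\nabla f_{ij}(x)\rangle\ge-2\eta-|x'-x|^2/(2\ell),$$
and the same holds for $f_{il}$.

Divide $E$ by a grid of cubes of diameter $\omega\ell/4$. Subdivide each part into $O(1)$ pieces on which both gradients vary by at most $\omega/8$. In one piece, let $v$ and $v'$ be the two gradients at a reference point. Applying the last inequality to $(x,x')$ and to $(x',x)$ gives, within that piece,
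$$\max\big(|\langle x'-x,v\rangle|,\ |\langle x'-x,v'\rangle|\big)\le2\eta+\tfrac\omega4|x'-x|.$$
If $x'-x\in\operatorname{span}(v,v')$, the left side is at least $\omega|x'-x|$. So every section of the piece parallel to this plane has diameter at most $3\eta/\omega$. By Fubini's theorem, the piece has Lebesgue measure $O(\eta^2)$. The suprema of $\varphi$ over the cubes are summable, so $\gamma_n(E)=O(\eta^2)$. This proves (12).

**Step 6: the second variation.** For $z\in\mathbb R^{k-1}$, replace $f_{ij}$ by $f_{ij}+\langle z,u_{ij}\rangle$ and $\psi$ by $\psi(\cdot+\theta z)$. This is again a state, and
$$R_i(z)=p_i(z)-q_i(\theta a_i-\theta z)$$
is smooth in $z$. By (11),
$$\lambda_i\nabla R_i(0)=\sum_js_{ij}u_{ij}-\theta b_i=\xi_i.$$
The left side of (12) equals $\sum_i\lambda_i\Delta p_i(0)$. Since $z=0$ is a local maximum of $\mathcal L$, equations (7), (11) and (12) give
$$\begin{aligned}0\ge\Delta_z\mathcal L(0)&=\sum_i\lambda_i\Delta p_i(0)-\theta^2\sum_i\lambda_i\Delta q_i(\theta a_i)-|\xi|^2\\&\ge(1-\theta^2)S_0+\theta^2\sum_i\langle a_i,\xi_i\rangle-|\xi|^2-O(\eta).\end{aligned}$$
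Let $\eta\to0$ and then $\xi\to0$. Since $|a_i|\le1/\ell$, we get $(1-\theta^2)S_0\le0$, a contradiction. ∎

**Lemma 8.** *Let sets $U_i$ of positive measure be separated by points $a_i$. For every probability vector $(\nu_i)$,*
$$\mathcal F\Big(\sum_i\nu_i\delta_{a_i}\Big)\le\sum_i\nu_i\log\frac{\nu_i}{\gamma_n(U_i)}.$$

*Proof.* Fix $0<\theta<1$ and write $p_i=\gamma_n(U_i)$. As $\psi$ varies, the vectors $(q_i(\theta a_i))_i$ form a convex set. By Lemma 7, it misses the open convex set $\{x:x_i<p_i\text{ for all }i\}$. A separating hyperplane gives a nonzero vector $\lambda\ge0$ with
$$\sum_i\lambda_ip_i\le N:=\int\min_i\lambda_i\varphi(v+\theta a_i)\,dv.$$
Then $N>0$, so every $\lambda_i>0$. The density $f(v)=N^{-1}\min_i\lambda_i\varphi(v+\theta a_i)$ satisfies $f(v)/\varphi(v+\theta a_i)\le\lambda_i/N$ for all $v$ and $i$. Therefore
$$\mathcal F\Big(\sum_i\nu_i\delta_{\theta a_i}\Big)\le\sum_i\nu_i\log\frac{\lambda_i}N\le\sum_i\nu_i\log\frac{\nu_i}{p_i},$$
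where the last step is Jensen's inequality. Let $\theta\to1$ and use Lemma 6(ii). ∎

**Proof of Theorem 3.** Since $\mathcal J(tDF)\le\mathcal J(DF)$ and $\mathcal F$ is continuous, we may assume that $F$ is $t$-Lipschitz with $t<1$.

Outside a set of arbitrarily small Lebesgue measure, a Lipschitz map and its derivative agree with a $C^1$ map and its derivative [4]. So, for small $\eta>0$, there are finitely many disjoint compact sets $K_b$ and matrices $A_b$ of norm at most $t$ with the following properties:

- Each $K_b$ has positive $\mu$-measure and diameter at most $\eta$, and $\mu(\bigcup_bK_b)\ge1-\eta$.
- For $x,y\in K_b$, we have $\|DF(x)-A_b\|\le\eta$ and $|F(x)-F(y)-A_b(x-y)|\le\eta|x-y|$.

Let $\mu'$ be $\mu$ conditioned on $\bigcup_bK_b$, and put $\eta_1=(1+\sqrt n)\eta$.

*The boxes.* For each $b$, use orthonormal coordinates in which $|A_bv|^2=\sum_{l=1}^ns_{b,l}^2v_l^2$. Put $r_{b,l}=(s_{b,l}^2+3\eta_1)^{1/2}$, which is below one for small $\eta$. Tile space by cubes of side $\varepsilon\le\eta$ in these coordinates. Shrink each cube about its center to a box with sides $\varepsilon(1-r_{b,l})$.

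Let the sets $U_i$ be the intersections of each $K_b$ with its boxes, keeping only those of positive measure. For $U_i\subset K_b$, let $z_i$ be the center of its box, choose $x_i\in U_i$, and put
$$a_i=F(x_i)+A_b(z_i-x_i).$$
Then $|a_i-F(x)|\le2\varepsilon\sqrt n$ for all $x\in U_i$.

*Separation.* Take $x\in U_i$ and $y\in U_j$ with $i\ne j$. Suppose first that both sets lie in the same $K_b$, and put $v=z_i-z_j$. Each nonzero $|v_l|$ is at least $\varepsilon$, so $|x_l-y_l|\ge r_{b,l}|v_l|$ for every $l$. Also $|x_i-x_j|\le(1+\sqrt n)|v|$. Hence
$$|a_i-a_j|^2\le(|A_bv|+\eta_1|v|)^2\le\sum_lr_{b,l}^2v_l^2\le|x-y|^2.$$
If the sets lie in different $K_b$, then $|a_i-a_j|\le t|x-y|+4\varepsilon\sqrt n$. The compact sets are a positive distance apart, so this is at most $|x-y|$ for small $\varepsilon$. Thus the $U_i$ are separated by the $a_i$.

*Passing to the limit.* Let $K_b^\varepsilon$ be the union of the $U_i$ inside $K_b$. For $U_i\subset K_b$, put $\nu_i=\mu'(K_b)\gamma_n(U_i)/\gamma_n(K_b^\varepsilon)$. Lemma 8 gives
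$$\mathcal F\Big(\sum_i\nu_i\delta_{a_i}\Big)\le\sum_b\mu'(K_b)\log\frac{\mu'(K_b)}{\gamma_n(K_b^\varepsilon)}.$$
Rescaled periodic functions converge weak-$*$ to their mean, so $\gamma_n(K_b^\varepsilon)\to\gamma_n(K_b)\prod_l(1-r_{b,l})$ as $\varepsilon\to0$. By data processing, for small $\varepsilon$ the right side above is at most
$$\mathrm{KL}(\mu'\|\gamma_n)-\sum_b\mu'(K_b)\sum_l\log(1-r_{b,l})+\eta.$$
As $\eta\to0$, this tends to $\mathrm{KL}(\mu\|\gamma_n)+\int\mathcal J(DF)\,d\mu$. Here we use dominated convergence and the continuity of singular values, which stay at most $t<1$.

Finally, $\sum_i\nu_i\delta_{a_i}$ is within $W_2$-distance $\eta+2\varepsilon\sqrt n$ of $F_\#\mu'$. Since $\mu$ has finite second moment, $F_\#\mu'\to F_\#\mu$ in $W_2$. Lemma 6(ii) completes the proof. ∎

### A.5 Proof of Proposition 5

Define $T_0$ by $\Phi(-T_0)=m/d$, and let $G_0(z)=((z_l-T_0)_+)_{l\le d}$. This map is 1-Lipschitz. Each output coordinate is positive with probability $m/d$. Conditionally on being positive, it has density
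$$\frac{\varphi(T_0)}{\Phi(-T_0)}\,e^{-T_0y-y^2/2},\qquad\text{where }\frac{\varphi(T_0)}{\Phi(-T_0)}\sim T_0\text{ as }d\to\infty.\tag{13}$$

**Part (a).** Let $\nu_d$ have independent coordinates. Each is zero with probability $1-m/d$, and is otherwise exponential with mean $x/(mT_0)$. Then $m(\nu_d)=m$. Coupling the nonzero coordinates with the events $Z_l>T_0$ gives $w(\nu_d)\ge x$. By (13),
$$\mathrm{KL}(\nu_d\|(G_0)_\#\gamma_d)\to mI(x/m)=\Lambda(x,m).$$

**Part (b), upper bound.** Note that $1<u<s$ and $I(u)=I(u/s)$. Put $T=\sqrt{2\log d}$ and $\beta=e^{-mI(u)}$, and suppose $\beta\nu\le p_{\rm data}$. Under $p_{\rm data}$, the variable $\Sigma=T\|Y\|_1$ is a sum of $m$ independent exponentials of mean $s$. With $\lambda=1/u-1/s$, Jensen's inequality gives
$$e^{-\lambda\mathbb E_\nu\Sigma}\le\beta^{-1}(1+\lambda s)^{-m}=e^{-\lambda mu}.$$
So $\mathbb E_\nu\Sigma\ge mu$.

Realize $Y\sim p_{\rm data}$ by placing independent exponential values at the positions of the $m$ largest coordinates of $Z\sim\gamma_d$. Then $\langle Y,Z\rangle\ge\Sigma Z_{(m)}/T$, where the $m$-th largest coordinate satisfies $Z_{(m)}/T\to1$ in $L^2$.

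Reweight this joint law by $\frac{d\nu}{dp_{\rm data}}(Y)\le1/\beta$. Under the new law:

- $Y\sim\nu$ and $\mathbb E\langle Y,Z\rangle\ge mu-o(1)$;
- the law of $Z$ has relative entropy at most $\log(1/\beta)$;
- $\mathbb E|Y|^2=O(T^{-2})$.

These estimates are uniform in $\nu$, so (1) gives $w_\beta\ge mu-o(1)$ as $d\to\infty$. Since $\Lambda(mu,m)=mI(u)$, Theorem 1(b) gives the upper bound. For $K=d^{o(1)}$ generators, the correction in Corollary 4 is $O(\sqrt{\log K}/T)=o(1)$.

**Part (b), lower bound.** The probability that $G_0$ outputs exactly $m$ nonzero entries tends to $e^{-m}m^m/m!=e^{-o(m)}$. On that event their positions are uniform. By (13), their values multiplied by $T$ converge in total variation to independent exponentials of mean one.

Chernoff's theorem [2] states that, for densities $p$ and $q$,
$$1-d_{TV}(p^{\otimes m},q^{\otimes m})=e^{-m(C+o(1))},\qquad C=-\log\min_{0\le t\le1}\int p^tq^{1-t}.$$
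For exponential densities with means $1$ and $s$, we have $C=I(u)$. Multiplying this overlap by the probability of exactly $m$ nonzero entries gives the lower bound. ∎
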